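# Attractive Basins with Arbitrary Open Cross Sections in a Backpropagation Network with One Hidden Unit

Claude

*Autonomous unpublished manuscript*

## I Introduction

This paper shows that the attractive basins of a backpropagation error surface can have arbitrary open cross sections, however small the learning rate. The network has one logistic hidden unit and $d+3$ inputs, drawn from a fixed smooth density on two separated boxes. We start from the target equal to $1$ on one box and $0$ on the other. Given finitely many disjoint open subsets of a $d$-dimensional cube, we construct an arbitrarily small smooth perturbation of this target with the following property. On a certain open region of weight space, the basins of one global minimum and of the required number of non-global minima are *exactly* the cylinders over the given sets, up to a nearly affine $C^1$ change of coordinates. One target serves for every learning rate in $(0,1/3]$. The result concerns gradient descent on the exact mean squared error, and the region is thin and lies at large weights. For finite training sets we obtain an approximate version.

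The problem comes from Hecht-Nielsen [3]. After reporting the discovery of a non-global minimum, he asked how large the basins of the different kinds of minima are, and what forms their boundaries take. Kolen and Pollack [5] observed fractal-like dependence on the starting weights in experiments, and Sohl-Dickstein [12] observed fractal dependence on the learning rates. Liang and Montúfar [8] proved that regularized matrix factorization has a self-similar convergence boundary, which occurs where the learning rate is near its critical value. Ly and Gong [9] combined analysis and computation to exhibit riddled basins in a small tanh network at a large learning rate. In both [8] and [9] the mechanism is chaos caused by large steps.

Small steps ordinarily give simple boundaries. Suppose that trajectories stay in a compact set, that all critical points there are nondegenerate, and that the learning rate is small enough. The stable manifold theorem then places the basin boundaries in countably many smooth hypersurfaces (compare [7]). Backpropagation error surfaces, however, have troughs running to infinity [3,6,10]. We use such a trough to obtain, with four inputs and seven weights, any finite number of basins that locally share one boundary (the Wada property [4]). This boundary can have any Hausdorff dimension between $6$ and $7$, or positive volume. The error never increases along the trajectories involved.

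The closest earlier universality results are those of Skorokhodov and Burtsev [11] and of Czarnecki et al. [1]. They find approximate copies of arbitrary patterns in sections of the error surfaces of large networks, but make no assertion about where learning leads. Our construction also uses two classical ideas: Whitney's observation that every closed set is the zero set of a smooth function [13], and the use of the asymptotic position of a trajectory as a coordinate (see, for example, [2]).

## II Network Architecture and Learning Law

This section fixes the network and the data. Let $d\ge1$ and $m=d+2$, and write inputs as $x=(x_1,x')\in\mathbf R\times\mathbf R^m$. With $s(r)=1/(1+e^{-r})$, the network computes

$$B(x,\mathbf w)=v_0+v_1\,s(tx_1+q\cdot x'+b),\qquad \mathbf w=(t,q,b,v_1,v_0)\in\mathbf R^{d+6}.$$

Put $\theta=(t,q)$. The *sign flip* $(\theta,b,v_1,v_0)\mapsto(-\theta,-b,-v_1,v_0+v_1)$ leaves $B$ unchanged. For a target $f$ and an input density $\rho$, the error function and the generalized delta rule are

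$$F(\mathbf w)=\int (B(x,\mathbf w)-f(x))^2\rho(x)\,dx,\qquad \mathbf w^+=\mathbf w-\alpha\nabla F(\mathbf w). \tag{1}$$

All of the weights are trained.

> **Definition:** A local minimum of $F$ is *nondegenerate* if the Hessian there is positive definite. Its *attractive basin* at learning rate $\alpha$ is the set of starting weights from which (1) converges to it.

Let $A=[1,5]\times[-1,1]^m$. Fix $C^\infty$ probability densities $p_1$ on $\mathbf R$ and $p_2$ on $\mathbf R^m$, positive exactly on $(1,5)$ and $(-1,1)^m$ respectively. We require that $p_2$ be even, and that $p_1(1+r)$ be a constant multiple of $r^{-3/2}e^{-1/(8r)}$ for $0<r\le1$. Throughout the paper,

$$p(x)=p_1(x_1)p_2(x'),\qquad \rho(x)=\tfrac12\big(p(x)+p(-x)\big).$$

Let $f_0=1$ on $A$ and $f_0=0$ on $-A$. Our targets have the form

$$f(x)=1-y(x),\qquad f(-x)=y(x)\qquad(x\in A), \tag{2}$$

where $y$ is smooth, is supported in $[2,4]\times[-\frac12,\frac12]^m$, and satisfies $\int yp=0$. Set

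$$E_\pm(x)=s(-\theta\cdot x\mp b),\quad a=(a_+,a_-)=(v_0+v_1-1,\,-v_0),\quad z=(v_1-1,\,v_0).$$

Then $F=\frac12\sum_\pm\int(a_\pm+y-v_1E_\pm)^2p$. With $F_\infty=\int y^2p$, this becomes

$$F=F_\infty+\tfrac12z^{\mathrm T}Hz+\sum_\pm\int\big(\tfrac12v_1^2E_\pm^2-v_1a_\pm E_\pm-v_1yE_\pm\big)p,\qquad H=\begin{pmatrix}1&1\\1&2\end{pmatrix}. \tag{3}$$

Here $z^{\mathrm T}Hz=|a|^2$, and both eigenvalues of $H$ lie in $(1/3,3)$.

We write $O_2(\cdot)$ for a bound on a function together with its first and second derivatives. The classical integral $\int_0^\infty r^{-3/2}e^{-1/(8r)-2tr}dr=\sqrt{8\pi}\,e^{-\sqrt t}$ gives, for $t\ge1$ and some $c_0>0$,

$$\int p_1(x_1)e^{-2tx_1}dx_1=\Pi(t)+O_2(e^{-4t}),\qquad \Pi(t)=c_0e^{-2t-\sqrt t}. \tag{4}$$

Finally, let $K(q)=\int p_2(x')e^{-2q\cdot x'}dx'$. Evenness gives $K\ge1$. Integrating near the appropriate vertex of the cube gives $K(q)\ge c\,e^{|q|_1/2}$.

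## III Prescribed Error Surfaces

When $t$ is large, the target enters (3) essentially through the Laplace transform of $yp$. We first show that this transform can be prescribed accurately. We use the switching function

$$\varphi(r)=1-\big(1-e^{-1/\sqrt r}\big)^{12}\qquad(r>0).$$

It increases from $0$ to $1$ with positive derivative. For $l=0,1,2$, the function $r^{6+l}(1-\varphi)^{(l)}(r)$ is bounded. Hence, uniformly in $S>0$ and $t\ge1$,

$$1-\varphi(t/S)=O_2\big((S/t)^6\big). \tag{5}$$

**Lemma 1:** *Let $Y\ge0$ be smooth and compactly supported on $\mathbf R^m$, and let $R>0$. For all large $S$ there is a smooth function $G_S(r,x')$, vanishing unless $r\ge0$ and $|x'|_\infty\le\frac12$, with the following properties. As $S\to\infty$, the function $G_S$ and each of its derivatives tend uniformly to zero. Moreover, if*

$$\iint G_S(r,x')e^{-tr-q\cdot x'}dr\,dx'=e^{-\sqrt t}L_S(t,q),$$

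*then*

*(a) $L_S=\varphi(t/S)Y(q)+O_2(t^{-6})$ for $t\ge1$ and $|q|_\infty\le R$, uniformly in $S$;*

*(b) $L_S\le\varphi(t/S)Y(q)+CS^{-7}$ for all $t>0$ and all $q\in\mathbf R^m$.*

**Proof of Lemma 1:** Enlarge $R$ so that $Y$ is supported in $[-R,R]^m$. Let $\chi_0(x')=\prod_l\exp(-1/(1-4x_l'^2))$ on $(-\frac12,\frac12)^m$, extended by zero. This standard bump has derivatives of order $j$ bounded by $C^{j+1}(j!)^2$. Its transform $\hat\chi_0(q)=\int\chi_0e^{-q\cdot x'}dx'$ is positive. For any polynomial $P$, the transform of $P(\partial)\chi_0$ is $P\hat\chi_0$.

Let $P_N$ be the tensor Chebyshev expansion of $Y/\hat\chi_0$ on $[-4R,4R]^m$, truncated at degree $N$ in each variable. By smoothness, it converges in $C^2$ on that cube faster than any power of $1/N$. The growth bound for Chebyshev polynomials gives $|P_N(q)|\le C(|q|_\infty/2R)^{mN}$ for $|q|_\infty\ge4R$. Define

$$Y_N(q)=\hat\chi_0(q)\Big(P_N(q)-\sum_{l=1}^m(q_l/2R)^{2mN}\Big).$$

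The subtracted sum is exponentially small in $C^2([-R,R]^m)$. For large $N$ it dominates $P_N$ wherever $|q|_\infty\ge4R$. Therefore

$$\|Y_N-Y\|_{C^2([-R,R]^m)}\le CN^{-56},\qquad Y_N\le Y+CN^{-56}\ \text{ on }\mathbf R^m. \tag{6}$$

The polynomial factor in $Y_N$ has degree $O(N)$ and coefficients at most $C^N$. Thus $Y_N$ is the transform of a smooth function $\lambda_N$, supported in $[-\frac12,\frac12]^m$, with $\|\lambda_N\|_{C^l}\le C_le^{CN\log N}$.

Next, $e^{-\sqrt t}\varphi(t/S)$ is holomorphic for $\operatorname{Re}t>0$. Its modulus there is at most

$$2^{12}\exp\Big(-\sqrt{|t|/2}-\sqrt{S/(2|t|)}\Big)\le2^{12}\exp\Big(-S^{1/4}-\sqrt{|t|/8}\Big).$$

By the Paley–Wiener theorem for a half-plane, it is the Laplace transform of a function $\psi_S$ supported in $[0,\infty)$. Fourier inversion on the imaginary axis gives $\|\psi_S\|_{C^l(\mathbf R)}\le C_le^{-S^{1/4}}$.

Now take $S_j=2^jS$ and $N_j=\lceil S_j^{1/8}\rceil$, and put

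$$G_S(r,x')=\sum_{j\ge0}\big(\psi_{S_j}(r)-\psi_{S_{j+1}}(r)\big)\lambda_{N_j}(x').$$

Since $N_j\log N_j=o(S_j^{1/4})$, the series converges in every $C^l$ norm, and its sum tends to zero as $S\to\infty$. Also

$$L_S=\sum_{j\ge0}\big(\varphi(t/S_j)-\varphi(t/S_{j+1})\big)Y_{N_j}(q).$$

The coefficients are nonnegative and sum to $\varphi(t/S)$, so (6) gives (b). By (5) and (6), the error in (a) is $O_2\big(\sum_j(S_j/t)^6S_j^{-7}\big)=O_2(t^{-6})$. ∎

From now on $\epsilon=1/100$, and $r_0$ is defined by $\varphi(r_0)=1/6$. The next result inserts a chosen smooth function into the error surface along an entire infinite trough.

**Theorem 1:** *Let $W$ be smooth and supported in $(-R,R)^m$, with $0\le W\le3\epsilon$. For all large $T$ there is a target of the form (2), with $y\to0$ in $C^\infty$ as $T\to\infty$, that has the following properties.*

*(i) On the region*

$$\mathcal R=\{t\ge r_0T,\ |q|_\infty\le R,\ |b|\le1,\ |z|\le\sqrt{\Pi(t)}\},$$

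*with $V=\epsilon-\varphi(t/T)W(q)$, we have*

$$F=F_\infty+\tfrac12z^{\mathrm T}Hz+\Pi(t)\big[V\cosh b+K(q)(\cosh2b-\cosh b)\big]+\mathcal E. \tag{7}$$

*Every derivative of $\mathcal E$ of order $0$, $1$ or $2$ that involves $j$ differentiations in $z$ is bounded by $C\,\Pi^{1-j/2}t^{-3}$, with $C$ independent of $T$.*

*(ii) Every weight vector with $F\le F_\infty$, after a sign flip if necessary, lies in $\mathcal R$ and satisfies $W(q)>\epsilon/2$.*

**Proof of Theorem 1:** Choose a smooth, compactly supported $Y_0$ with $0\le Y_0\le K-\epsilon$ and $Y_0=K-\epsilon$ on $[-R,R]^m$. Apply Lemma 1 to $Y_0$ with $S=\sqrt T$, and to $W$ with $S=T$. Let $G$ and $L$ be the sums of the resulting functions.

Multiply $c_0G(x_1-2,x')$ by a fixed cutoff equal to $1$ for $x_1\le3$ and $0$ for $x_1\ge4$. Then subtract the multiple of a fixed bump in $[3,4]\times[-\frac12,\frac12]^m$ that makes the integral zero. Call the result $2yp$. Since $p$ is positive on $[2,4]\times[-\frac12,\frac12]^m$, this defines an admissible $y$, and $y\to0$ in $C^\infty$. The modifications affect only $x_1\ge3$. Hence, for $t\ge1$,

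$$\Lambda(\theta):=2\int yp\,e^{-\theta\cdot x}=\Pi L+o(1)\,O_2\big(e^{-3t+|q|_1/2}\big), \tag{8}$$

where $o(1)$ refers to $T\to\infty$.

On $\mathcal R$, equation (5) gives $1-\varphi(t/\sqrt T)=O_2(t^{-3})$. Lemma 1(a) then yields $\Lambda=\Pi\,(K-V)+O_2(\Pi t^{-3})$. Expanding $s(-r)$ in powers of $e^{-r}$ and using (4), we obtain

$$\int E_\pm^2p=e^{\mp2b}\Pi K+O_2(e^{-3t}),\qquad 2\int yE_\pm p=e^{\mp b}\Lambda+O_2(e^{-4t}),$$

$$\int E_\pm p=O_2\big(e^{-t-\sqrt{t/2}}\big)=O_2\big(\sqrt\Pi\,t^{-3}\big).$$

These integrals do not depend on $z$, while $v_1-1$ and $a_\pm$ are linear in $z$. Substitution into (3) proves (i).

Part (ii) is proved in the Appendix. It is needed only to decide which minimum is global. ∎

## IV Prescribed Attractive Basins

Formula (7) suggests how learning proceeds. While $W<\epsilon$, the weight $t$ increases and $q$ climbs the function $W$. Once $W$ exceeds $\epsilon$, the weight $t$ turns back and comes to rest where $\varphi(t/T)W$ is about $\epsilon$. If $W$ vanishes on a set, trajectories over that set should run to infinity. The difficulty is to control the error $\mathcal E$ well enough to determine the fate of *every* trajectory near that set, however irregular the set is.

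**Theorem 2:** *Take the network and the density of Section II. Let $U_1,\dots,U_k$ be pairwise disjoint open subsets of $(-1,1)^d$, and let $\eta>0$. Every $C^\infty$ neighborhood of $f_0$ contains a target for which the following hold.*

*(i) $F$ has distinct nondegenerate local minima $\mathbf w_1^*,\dots,\mathbf w_k^*$. The first is a global minimum and the others are not.*

*(ii) There is an affine bijection $\Phi$ from $\mathbf R^d\times\mathbf R^6$ onto weight space with this property. For every $\alpha\in(0,1/3]$ there is a $C^1$ embedding $\Gamma_\alpha:(-1,1)^{d+6}\to\mathbf R^{d+6}$, within $\eta$ of the identity in the $C^1$ norm, such that the trajectory of (1) starting at $\Phi(\Gamma_\alpha(u,u'))$*

- *converges to $\mathbf w_i^*$ if $u\in U_i$;*
- *tends to infinity if $u\notin U_1\cup\dots\cup U_k$.*

*The error is nonincreasing along all of these trajectories.*

**Proof of Theorem 2:** We choose $W$, apply Theorem 1, and take $T$ large. The positive constants $c$ and $C$ may depend on $\rho$ and on the choices in Step 1. They never depend on $T$, on $\alpha$, or on the starting point.

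*Step 1: The function $W$.* Write $q=(u,h)\in\mathbf R^d\times\mathbf R^2$. Choose distinct unit vectors $e_1,\dots,e_k\in\mathbf R^2$, with unit normals $e_i^\perp$. For each $i$, use the orthonormal coordinates

$$\sigma_i=h\cdot e_i,\qquad q_i^\perp=(u,\ h\cdot e_i^\perp).$$

For a constant $\ell\ge3$, choose smooth functions as follows.

- $\beta(r)=\exp(-r^2/(1-r^2))$ for $|r|<1$, and $\beta=0$ elsewhere.
- $\omega$ is nonincreasing, equals $1$ up to $d+1$, and equals $0$ from $d+2$ on.
- $\kappa\ge0$ vanishes on $(-\infty,-\frac12]$ and has $\kappa(0)>0$.
- $\gamma\ge0$ is supported in $[-2,\ell-\frac78]$ and has $\gamma'=1$ on $[-1,\ell-\frac{15}{16}]$.
- $g_i\ge0$ is defined on $\mathbf R^d$ and is positive exactly on $U_i$.

Let $D_1=3\epsilon$, and $D_i=2\epsilon$ for $i>1$. Define the hills $W_i$, the ramps $Z_i$, and their sum:

$$W_i=D_i\,\beta(\sigma_i-\ell)\,\omega(|q_i^\perp|^2)\,e^{-\kappa(\sigma_i-\ell)|q_i^\perp|^2},$$

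$$Z_i=g_i(u)^6\,\gamma(\sigma_i)\,\omega(|q_i^\perp|^2),\qquad W=\sum_i(W_i+Z_i).$$

Take $\ell$ so large that, for $j\ne i$, the support of $W_j$ misses $\{\sigma_i\ge-2,\ |q_i^\perp|^2\le d+2\}$.

Each $W_i$ has exactly one critical point in $\{W_i>0\}$. Indeed, vanishing of the $q_i^\perp$ derivative forces either $q_i^\perp=0$ or $\kappa=\kappa'=0$. In both cases the $\sigma_i$ derivative forces $\sigma_i=\ell$, and then $q_i^\perp=0$. This point $q_i^*$ is a nondegenerate maximum of height $D_i$.

Scale the $g_i$ down so that $\sum Z_i\le\epsilon/8$. Since $\beta(-\frac78)<\frac1{24}$, we have $W\le\epsilon/4$ on the supports of the ramps, and $0\le W\le3\epsilon$ everywhere. Define the corridor

$$\mathcal C_i=\{u\in U_i,\ |h\cdot e_i^\perp|\le1,\ -1\le\sigma_i\le\ell-\tfrac56\}.$$

We have $\beta(-\frac56)<\frac19$, and $\beta'$ has a positive lower bound on $[-\frac{15}{16},-\frac56]$. Thus, after scaling the $g_i$ down further if necessary,

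$$W=D_i\beta(\sigma_i-\ell)+g_i(u)^6\gamma(\sigma_i)\le\epsilon/3,\qquad \partial W/\partial\sigma_i\ge c\,g_i(u)^6\qquad\text{on }\mathcal C_i. \tag{9}$$

Apply Theorem 1 to $W$, with $R\ge3$ large enough.

*Step 2: The minima.* Let $\mathcal T_i=\{\mathbf w\in\mathcal R:W_i(q)\ge\epsilon/2\}$. On this closed set $W=W_i$.

Formula (7) shows that $F>F_\infty$ on the boundary of $\mathcal T_i$. If $t=r_0T$ or $W_i=\epsilon/2$, then $V\ge\epsilon/2$. If $|b|=1$, the bracket in (7) exceeds $2$. If $|z|=\sqrt\Pi$, the quadratic term is at least $\Pi/6$, while the bracket is at least $-2\epsilon\cosh1$.

On the other hand, $F<F_\infty$ at $t=T^2$, $q=q_i^*$, $b=0$, $z=0$. Since $F\ge F_\infty-C\Pi(t)$, the sublevel sets of $F$ in $\mathcal T_i$ at levels below $F_\infty$ are compact. Hence $F$ attains its minimum over $\mathcal T_i$ at an interior point $\mathbf w_i^*$.

We show that this is the only critical point in $\mathcal T_i$. The $b$ derivative of the bracket in (7) is

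$$\sinh b\,\big[V+K(4\cosh b-1)\big], \tag{10}$$

and the second factor lies between $2$ and $C$. At a critical point, the $z$, $b$ and $q$ equations therefore give in turn

$$z=O(\sqrt\Pi\,T^{-3}),\qquad b=O(T^{-3}),\qquad q=q_i^*+O(T^{-3}).$$

With $V_i(t)=\epsilon-D_i\varphi(t/T)$, the $t$ equation becomes

$$\Big(2+\frac1{2\sqrt t}\Big)V_i=V_i'+O(T^{-3}).$$

Define $r_i$ by $D_i\varphi(r_i)=\epsilon$, and put $\nu_i=D_i\varphi'(r_i)>0$. Since $V_i'=O(1/T)$, the equation forces $t=r_iT+O(1)$. Taylor expansion then gives

$$t=r_iT+\tfrac12+o(1),\qquad V_i=-\frac{\nu_i+o(1)}{2T},\qquad \frac{(\Pi V_i)''}{\Pi}=\frac{2\nu_i+o(1)}{T}.$$

All these estimates persist on the convex hull of the critical points. At a point of this hull, rescale $z$ by $\sqrt\Pi$ and divide the Hessian by $\Pi$. Up to $O(T^{-3})$, the result is block diagonal in $t$, $q$, $b$ and $z$. The first block is $(2\nu_i+o(1))/T$, and the other three are uniformly positive definite. So $F$ is strictly convex on the hull, and the critical point is unique and nondegenerate. Its error is

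$$F(\mathbf w_i^*)=F_\infty-\frac{\nu_i+o(1)}{2T}\,\Pi\big(r_iT+\tfrac12\big).$$

Since $r_1<r_i$ for $i>1$, the first minimum is strictly the lowest. Theorem 1(ii) shows that it is global. This proves (i).

The Hessian of $F$ has norm less than $3$ on $\mathcal R$. For $0\le\lambda\le1/3$, it follows that

$$F(\mathbf w-\lambda\nabla F)\le F(\mathbf w)-\tfrac\lambda2|\nabla F|^2 \tag{11}$$

as long as the segment traversed lies in $\mathcal R$. Thus a step from a point of $\mathcal T_i$ with $F<F_\infty$ cannot reach the boundary of $\mathcal T_i$. The trajectory stays in a compact sublevel set, and its gradients tend to zero. Consequently,

$$\mathcal T_i\cap\{F<F_\infty\}\ \text{ lies in the basin of }\mathbf w_i^*. \tag{12}$$

*Step 3: One learning step at large $t$.* Let

$$\mathcal S=\{t\ge T^2/2,\ |q|_\infty\le R,\ |b|\le t^{-2},\ |z|\le\sqrt\Pi/t\},\qquad \mu=\alpha\Pi(t).$$

Here $1-\varphi(t/T)=O_2(t^{-3})$ by (5). From (7) and (10), a step from $\mathcal S$ satisfies

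$$\begin{aligned}
t^+&=t+\mu\Big[\Big(2+\frac1{2\sqrt t}\Big)(\epsilon-W)+O(t^{-3})\Big],\\
q^+&=q+\mu\big[\nabla W+O(t^{-3})\big],\\
|b^+|&\le(1-2\mu)|b|+C\mu t^{-3},\\
|z^+|&\le(1-\alpha/3)|z|+C\alpha\sqrt\Pi\,t^{-3}.
\end{aligned} \tag{13}$$

In one step, $t^{-2}$ changes by a factor $1+O(\mu/t)$, and $\sqrt\Pi/t$ changes by a factor $1+O(\mu)$. The bounds on $b$ and $z$ in the definition of $\mathcal S$ are therefore preserved.

We will repeatedly use the following observation. Along any run of steps starting at index $J$ for which $\epsilon\mu\le t^+-t\le3\epsilon\mu$, comparison with an integral gives

$$\sum_{j\ge J}\mu_jt_j^{-l}\le Ct_J^{1-l}\qquad(l=2,3). \tag{14}$$

If the run is infinite, then $t_j\to\infty$, since otherwise its increments would be bounded below. In that case $\sum\mu_j=\infty$.

*Step 4: The change of coordinates.* Define $\Phi(u,h',t',b',z')$ by keeping $u$ and setting

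$$h=h'/4,\qquad t=T^2+t',\qquad b=T^{-5}b',\qquad z=\Pi(T^2)z'.$$

It maps the cube $\Omega=(-2,2)^{d+6}$ into the plateau

$$\mathcal P=\mathcal S\cap\{|u|_\infty\le3,\ |h|\le1\},$$

on which all the hills vanish.

Choose a smooth $\chi$ equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define the auxiliary function

$$\tilde F=F+\Pi(t)\varphi(t/T)\cosh b\ \sum_iZ_i(q)\big(1-\chi(tg_i(u))\big).$$

The gradients of $F$ and $\tilde F$ agree wherever $tg_i(u)\le1$ for all $i$. In $\tilde F$, each factor $g_i^6$ has been replaced by $g_i^6\chi(tg_i)$. This is $O_2(t^{-4})$, because $g_i\le2/t$ on its support. Hence, on $\mathcal P$, the function $\tilde F$ satisfies (7) and (13) with $W=0$.

Run gradient descent on $\tilde F$ from $\Phi(\Omega)$. By (13) and (14), the trajectories remain in $\mathcal P$, and $t_j\to\infty$ uniformly on $\Omega$ for each fixed $\alpha$. The coordinate $u_j$ converges to a limit $\xi$, with

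$$|u_j-\xi|\le Ct_j^{-2}. \tag{15}$$

We claim that $\xi$ is a $C^1$ function on $\Omega$. On $\mathcal P$, the $(t,q,b)$ block of the Hessian of $\tilde F$ is

$$\Pi\,\big[\operatorname{diag}(\epsilon\Pi''/\Pi,\ 0,\dots,0,\ \epsilon+3K)+O(t^{-2})\big].$$

The displayed diagonal entries are nonnegative and bounded. The $z$ block is $H+O(t^{-3})$, and the mixed block is $O(\sqrt\Pi\,t^{-3})$.

Let $(X,\delta z)$, with $X=(\delta t,\delta q,\delta b)$, be the derivative of the trajectory in a unit direction of $\Omega$. Initially $|X|\le1$ and $|\delta z|\le\sqrt\Pi$. As long as $|X|\le2$ and $|\delta z|\le\sqrt\Pi$, the Hessian estimates give

$$|X^+|\le|X|+C\mu t^{-2},\qquad |\delta q^+-\delta q|\le C\mu t^{-2},$$

$$|\delta z^+|\le(1-\alpha/3+C\alpha t^{-3})\sqrt{\Pi(t)}\le\sqrt{\Pi(t^+)}.$$

By (14) and induction, both bounds hold forever. The derivatives of $u_j$ therefore converge uniformly, and

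$$\|\xi-u\|_{C^1(\Omega)}=O(T^{-2}).$$

Thus $(u,u')\mapsto(\xi,u')$ is $C^1$-close to the identity on the convex set $\Omega$. It is a diffeomorphism onto its image, and the contraction principle shows that this image contains $[-1,1]^{d+6}$. Let $\Gamma_\alpha$ be its inverse, restricted to $(-1,1)^{d+6}$. For large $T$, it is within $\eta$ of the identity for every $\alpha\in(0,1/3]$.

*Step 5: The fate of the true trajectories.* It remains to show that the value of $\xi$ determines the outcome of (1).

Suppose first that $\xi\notin\bigcup U_i$. Then $g_i(\xi)=0$ for every $i$. By (15), $t_jg_i(u_j)\le C/t_j\le1$ along the whole auxiliary trajectory. The true trajectory therefore coincides with it and tends to infinity.

Now suppose that $\xi\in U_i$. The same estimate applies to every index other than $i$, whereas $t_jg_i(u_j)\to\infty$. Let $J$ be the first index with $t_Jg_i(u_J)>1$, and put $\tau=t_J$. The two trajectories agree through index $J$. At that time $q\in\mathcal C_i$ and $|h|<3/4$.

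We follow the true trajectory from there. While $q\in\mathcal C_i$, equations (9) and (13) give $\epsilon\mu\le t^+-t\le3\epsilon\mu$, so (14) applies. Also, $\nabla_uW$ is a nonnegative multiple of $\nabla g_i$. Since $\mu^2=O(\mu t^{-3})$, we obtain

$$g_i(u^+)\ge g_i(u)-C\mu t^{-3},\qquad |(h^+-h)\cdot e_i^\perp|\le C\mu t^{-3}.$$

Summing shows that $g_i(u)\ge1/\tau-C/\tau^2\ge1/(2\tau)$ and $|h\cdot e_i^\perp|<1$, up to and including the first step out of the corridor. Consequently,

$$\sigma_i^+-\sigma_i\ge c\mu\tau^{-6}-C\mu t^{-3}.$$

The negative terms have total size $O(\tau^{-2})$, so $\sigma_i$ stays above $-1$. Along an infinite run the positive terms would have an infinite sum. Hence the trajectory leaves the corridor after finitely many steps, by crossing $\sigma_i=\ell-\frac56$.

At this point $q$ lies in the compact set

$$\{D_i\beta(-\tfrac56)\le W_i\le\tfrac32\epsilon\}.$$

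Near this set $W=W_i$ and $|\nabla W|\ge c$. By (13), each further step from it raises $W$ by at least $c\mu$. The sum of $\mu$ over these steps is therefore bounded, so $t$ changes by $O(1)$. Thus, after finitely many steps, the trajectory reaches a point of $\mathcal S$ with $W_i>\frac32\epsilon$.

This point belongs to $\mathcal T_i$, and (7) gives $F\le F_\infty-(\epsilon/2-o(1))\Pi$ there. By (12), the trajectory converges to $\mathbf w_i^*$.

Every step of the true trajectories above traverses a segment in $\mathcal R$. By (11), the error never increases. ∎

Taking $k=1$ shows that any relatively closed, nowhere dense subset of $(-1,1)^d$ is a cross section of the basin boundary of a global minimum. Since $\Phi$ is affine and $\Gamma_\alpha$ is nearly the identity, the theorem also prescribes the fractions of the region occupied by the basins, to any accuracy. The case $d=1$ already gives the following.

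**Corollary 1:** *Let $k\ge2$, and take the network and density of Section II with four inputs. There are targets arbitrarily $C^\infty$-close to $f_0$ with this property. For every $\alpha\in(0,1/3]$, there is an open region of $\mathbf R^7$ in which the basins of one global and $k-1$ non-global nondegenerate minima have dense union and the same nonempty boundary. The target can be chosen to give this boundary any Hausdorff dimension in $[6,7]$. It can also be chosen so that the boundary occupies a fraction of the region arbitrarily close to one.*

**Proof of Corollary 1:** Let $M\subset(-1,1)$ be a Cantor set. Enumerate the pairs $(I,i)$, where $I$ is an open interval with rational endpoints that meets $M$, and $1\le i\le k$. For each pair, assign to $U_i$ a previously unused gap of $M$ contained in $I$. Assign all remaining components of $(-1,1)\setminus M$ to $U_1$.

Each $U_i$ then has boundary $M$ in $(-1,1)$. By Theorem 2, the common basin boundary is a $C^1$ diffeomorphic image of $M\times(-1,1)^6$. Finally, $M$ can have any dimension in $[0,1]$, or measure arbitrarily close to $2$. ∎

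Any compact part of these basins survives sampling.

**Corollary 2:** *In the setting of Theorem 2, fix $\alpha\in(0,1/3]$ and a compact subset $M_i$ of the basin of each $\mathbf w_i^*$. Let $F_N$ be the average squared error on the first $N$ of a sequence of independent examples drawn from $\rho$. Almost surely, for all large $N$, the function $F_N$ has nondegenerate local minima near the $\mathbf w_i^*$ whose basins contain the respective sets $M_i$.*

**Proof of Corollary 2:** The Hessian at $\mathbf w_i^*$ has eigenvalues in $(0,3)$. The learning map is therefore a strict contraction of a small closed ball about $\mathbf w_i^*$ into its interior. By compactness, some fixed iterate sends $M_i$ into that interior. Both properties survive perturbations of $F$ that are small in $C^2$ on a suitable compact set. By the uniform strong law of large numbers, almost surely $F_N\to F$ in $C^2$ on compact sets. ∎

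## V Conclusions

Hecht-Nielsen's question about the forms of basin boundaries admits no restrictive answer for their cross sections in general. Arbitrary open sets occur with a single hidden unit, smooth data arbitrarily close to a linearly separable problem, nondegenerate minima, and an arbitrarily small learning rate. Fractal boundaries therefore do not require the instability that produces them in [8] and [9]. Here they consist of trajectories that descend steadily along an infinite trough, from which their neighbors turn off at arbitrarily late times.

The examples show what is possible and make no claim about what is typical. The input density has a prescribed profile at one face, and the target is built from the given sets. The region of starting weights is thin in three directions, and the differences in error between the minima are extremely small. Whether exact examples exist for wider networks, for real-analytic targets and densities, or for finite training sets is not settled here. The finite case has additional rigidity, because its error function is definable in an o-minimal structure [6].

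## Appendix

This Appendix proves Theorem 1(ii). Take any sequence $T\to\infty$ and weight vectors satisfying $F\le F_\infty$. It suffices to establish the conclusion along a subsequence.

*The hidden unit becomes steep.* Since $F_\infty=\|f-f_0\|^2_{L_2(\rho)}\to0$, we have $B\to f_0$ in $L_2(\rho)$. In particular $\theta\ne0$ eventually, and we may assume that $\theta/|\theta|\to\bar\theta$. Write

$$B(x)=Q(\theta\cdot x/|\theta|),\qquad Q(r)=v_0+v_1s(|\theta|r+b),$$

and let $I$ be the interval $\bar\theta\cdot A$. Because $Q$ is monotone, it tends locally uniformly to $1$ in the interior of $I$ and to $0$ in the interior of $-I$. These interiors are thus disjoint. After a sign flip we have $I\subset[0,\infty)$, and eventually $v_1>0$ and $t\ge c|\theta|$.

Fix $r'<r''$ in the interior of $I$. By the mean value theorem, $Q'\ge c$ at some point of $(-r',r')$, while $Q'=o(1)$ at some point of $(r',r'')$. The function $\log Q'$ is concave, and its slope is bounded in modulus by $|\theta|$. Hence $|\theta|\to\infty$ and $\int_{r''}^\infty Q'\to0$, so that $v_0+v_1\to1$. The same argument on the left gives $v_0\to0$. It follows that $a\to0$, and that $E_\pm\to0$ uniformly on compact subsets of the interior of $A$.

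*A basic inequality.* Put $P=\sum_\pm\int E_\pm^2p$. Fix a compact subset of the interior of $A$, and a small $\delta>0$. The function $\log s(-r)$ has slope at most $-\frac12$ for $r\ge0$. So, for $x$ in the compact subset, $E_\pm$ is at least $e^{\delta|\theta|/4}E_\pm(x)$ throughout the ball of radius $\delta/2$ about $x-\delta\theta/|\theta|$. These balls have $p$-mass bounded below. Therefore $E_\pm=o(\sqrt P)$ uniformly on the compact subset.

The complement of this subset can be given arbitrarily small mass. The Cauchy–Schwarz inequality then yields $\int E_\pm p=o(\sqrt P)$.

Use this in (3), together with $v_1=1+a_++a_-$ and the bound $|s(-r)-e^{-r}|\le2s(-r)^2$ for $r\ge0$. Since $y\to0$, the assumption $F\le F_\infty$ gives

$$\tfrac14|a|^2+\big(\tfrac12-o(1)\big)P\le\Lambda\cosh b. \tag{16}$$

*The hidden unit saturates on all of the data.* Let $\zeta=\min_A\theta\cdot x-|b|$. The support of $y$ is at distance at least $\frac12$ from the boundary of $A$, so

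$$|\Lambda|\cosh b\le e^{-\zeta-|\theta|/2}.$$

Near each vertex of $A$, fix a closed interior ball lying within distance $\frac1{16}$ of that vertex. On the ball at the minimizing vertex, we eventually have $0\le\theta\cdot x-|b|\le\zeta+|\theta|/16$. Hence

$$P\ge c\,e^{-2\zeta-|\theta|/8}.$$

Comparison with (16) gives $\zeta\ge\frac38|\theta|-C\to\infty$. Thus $E_\pm=(1+o(1))e^{-\theta\cdot x\mp b}$ uniformly on $A$, and (4) yields

$$P=(2+o(1))\,\Pi K\cosh2b.$$

*Conclusion.* By Lemma 1(b), equation (8), and the lower bound for $K$ in Section II,

$$\Lambda\le\Pi\,\big(Y_0+\varphi(t/T)W+o(K)\big).$$

Inequality (16) therefore becomes

$$\frac{|a|^2}{4\Pi}+(1-o(1))K\cosh2b\le\big(Y_0+\varphi(t/T)W+o(K)\big)\cosh b.$$

This confines $q$ to the compact support of $Y_0$, where $K$ is bounded. Since $Y_0\le K-\epsilon$ and $W\le3\epsilon$, it then gives in turn

$$\varphi(t/T)W\ge\epsilon-o(1),\qquad \frac{\cosh2b}{\cosh b}\le1+2\epsilon+o(1),\qquad |z|^2\le3|a|^2\le\big(24\epsilon\cosh1+o(1)\big)\Pi.$$

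For large $T$ these imply $W(q)>\epsilon/2$, $t>r_0T$, $|b|<1$ and $|z|<\sqrt\Pi$. Since $W(q)>0$, we also have $|q|_\infty<R$. ∎
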